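\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\numberwithin{equation}{section}
\newtheorem{thm}[equation]{Theorem}
\newtheorem{propos}[equation]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\RR}{\mathbf{R}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\basis}{\operatorname{Basis}}
\newcommand{\life}{\operatorname{Life}}
\newcommand{\lnew}{\hat{\lambda}_c}

\begin{document}

\title{A short proof of sub-criticality for the clan of ancestors of a
  continuous one-dimensional loss network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a loss network on $\R$ with arrival rate $\lambda$, exponential
durations of mean one, and call lengths with finite first and second
moments $\rho_1$ and $\rho_2$. Garcia and Mari\'c proved that the clans
of ancestors are almost surely finite if
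$\lambda<4/(3\rho_1+\sqrt{\rho_1^2+8\rho_2})$. Their theorem is derived
here from one count of connected components at a fixed time, with no
branching process. The proof needs only the weaker condition
$\lambda<2/(\rho_1+\sqrt{2\rho_2})$.
\end{abstract}

\noindent\textbf{Key words:} loss network, clan of ancestors, oriented
percolation, perfect simulation

\section{Introduction}

In the continuous loss network of Kelly (1991), calls compete for
segments of an infinite cable. Requests arrive as a Poisson process, at
rate $\lambda$ per unit of length and of time. Each one asks for a segment
whose length has distribution $\pi$, for an exponential time of mean
one, all these variables being independent. A request is rejected when
accepting it would put more than $C$ calls on some point of the cable.
Throughout, $\pi$ is an arbitrary distribution on $[0,\infty)$ whose
first two moments $\rho_1$ and $\rho_2$ are positive and finite.

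Ferrari and Garcia (1998) showed that the network has a unique
equilibrium when $\lambda$ is small and $\pi$ has a third moment.
Ferrari, Fern\'andez and Garcia (2002) gave an algorithm that samples a
finite window of the equilibrium exactly. It first collects the
\emph{clan of ancestors} of the window, made of the earlier requests on
which the state of the window may depend, and so it requires the clans to
be finite. This property is known as absence of \emph{backward oriented
percolation}. They established it for $\lambda<1/(\rho_2+\rho_1+1)$ by
comparison with a multitype branching process, and Garcia and Mari\'c
(2003) extended the range to all $\lambda$ below
\begin{equation}
  \lambda_c^{*}=\frac{1}{\rho_1+\sqrt{\rho_2}}.
\end{equation}
The main theorem of Garcia and Mari\'c (2005), see also Garcia and
Mari\'c (2006), gives the same conclusion for all $\lambda$ below
\begin{equation}
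  \lambda_c^{**}=\frac{4}{3\rho_1+\sqrt{\rho_1^2+8\rho_2}}.
\end{equation}
Their proof, the only one we know of, embeds the clan in a branching
process and colors the individuals by a rule involving two generations.
It then bounds the mean offspring of each color, computes the iterates of
the resulting kernel by diagonalizing a matrix, and finds the radius of
convergence of the series over all generations.

We look instead at the calls whose clan is infinite. At a fixed time they
cover a stationary random subset of the cable. Every connected component
of this set has an oldest call, and counting these calls gives two linear
inequalities between two numbers, the covered fraction and the density of
components. Both numbers are finite from the outset, so there is nothing
to iterate or to sum: the inequalities force them to vanish for all
$\lambda$ below
\begin{equation}\label{eq:new}
  \lnew=\frac{2}{\rho_1+\sqrt{2\rho_2}}
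       =\frac{4}{2\rho_1+\sqrt{8\rho_2}}\;>\;\lambda_c^{**}.
\end{equation}
The whole proof is in Section \ref{sec:main}. Section \ref{sec:size} is
a complement, in which the same count bounds the mean size of the clan.

Two ideas in the proof have earlier sources. The gain over
$\lambda_c^{*}$ comes from the fact that a direct ancestor of a call
outlives it with probability $1/2$, and this factor is the one exploited
by Garcia and Mari\'c (2005). Proving extinction through inequalities for
the hitting probabilities of the upper invariant measure is a classical
method for the contact process; see Harris (1974) and Liggett (1985). A
related improvement, for perfect simulation of the planar hard-core gas,
is due to Huber, McCall, Rozenfeld and Xu (2010).

\section{Graphical construction and the clan of ancestors}
\label{sec:graphical}

We use the construction of Fern\'andez, Ferrari and Garcia (2001), in
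the notation of Garcia and Mari\'c (2005). The requests, accepted or not,
form a Poisson process $\RR$ of points $R=(\xi,\tau,s,u)$ in
$\R\times\R\times(0,\infty)\times[0,\infty)$, with mean measure
\[
  \nu(dR)=\lambda\,d\xi\,d\tau\,e^{-s}ds\,\pi(du).
\]
We identify $R$ with the rectangle $\basis(R)\times\life(R)$, where
$\basis(R)=[\xi,\xi+u]$ and $\life(R)=[\tau,\tau+s]$. It is \emph{born}
at time $\tau$ and \emph{alive} at the times in $\life(R)$. (Taking open
bases could only make the sets below smaller.)

\begin{itemize}
\item $\A_1^{(x,t)}$ is the set of rectangles of $\RR$ containing
  $(x,t)$.
\item $\A_1^{R}$ is the set of \emph{direct ancestors} of $R$. These are
  the rectangles of $\RR$, older than $R$, that are alive when $R$ is
  born and whose basis meets $\basis(R)$.
\item $\A_{n+1}^{(x,t)}$ and $\A_{n+1}^{R}$ consist of the direct
  ancestors of the members of $\A_{n}^{(x,t)}$ and $\A_{n}^{R}$,
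  respectively.
\end{itemize}
The clan of $(x,t)$ is $\A^{(x,t)}=\bigcup_{n\ge1}\A_n^{(x,t)}$.
\emph{Backward oriented percolation} is the event that, for some
$(x,t)$, none of the generations $\A_n^{(x,t)}$ is empty.

We need three standard properties of $\RR$.
\begin{itemize}
\item[P1.] Its law is invariant under translations in space and time.
  Almost surely the birth times are distinct and every bounded set meets
  finitely many rectangles, since an $a\times b$ box meets
  $\lambda(a+\rho_1)(b+1)$ of them on average.
\item[P2.] (Lack of memory.) Let $\F_t$ be generated by the rectangles
  born up to time $t$, each cut off at time $t$. Given $\F_t$, a
  rectangle alive at time $t$ is still alive at time $t+r$ with
  probability $e^{-r}$.
\item[P3.] (Mecke's formula; Last and Penrose, 2017, Theorem 4.1.) For
  measurable $f\ge0$,
  \[
    \E\sum_{R\in\RR}f(R,\RR)=\int \E f(R,\RR\cup\{R\})\,\nu(dR).
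  \]
\end{itemize}

\section{Counting the components of the infected set. Critical value.}
\label{sec:main}

Call a rectangle $R$ \emph{infected} if $\A_n^R\neq\emptyset$ for every
$n$. Since $\A_1^R$ is finite,
\begin{equation}\label{eq:rule}
  \text{$R$ is infected if and only if it has an infected direct
  ancestor.}
\end{equation}
Likewise, since every $\A_1^{(x,t)}$ is finite, percolation can occur
only if some rectangle is infected.

Let $W_t\subset\R$ be the union of the bases of the infected rectangles
alive at time $t$, and put
\[
  q(v)=\Prob\bigl(W_0\cap[0,v]\neq\emptyset\bigr),\qquad p=q(0).
\]
By P1, $q(v)$ is also the probability that $W_t$ meets a given closed
interval of length $v$, for any $t$. Let $c$ be the mean number of
connected components of $W_0$ with left endpoint in $(0,1]$. Such an
endpoint is the left endpoint of a basis alive at time $0$, so
$c\le\lambda<\infty$.

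\begin{propos}\label{prop:count}
Let $v\ge0$, and write $I=[0,v]$ and $J=[\xi,\xi+u]$. Then
\begin{equation}\label{eq:count}
  q(v)\;\le\;p+cv\;\le\;\lambda\int\pi(du)\int_{-u}^{v}
  \Bigl(q(u)-\tfrac12\,q(|I\cap J|)\Bigr)\,d\xi .
\end{equation}
\end{propos}

\noindent\emph{Proof:}
The set $W_0\cap I$ has one component starting at $0$ if $0\in W_0$, and
one more for each component of $W_0$ starting in $(0,v]$. Its mean number
of components is therefore $p+cv$. This gives the first inequality.

For each component of $W_0\cap I$, consider the infected rectangles alive
at time $0$ whose basis meets it, and call the oldest of them its
\emph{founder}. If a founder has basis $J$, then the whole interval
$I\cap J$ lies in its component. Hence different components have
different founders, and no older infected rectangle whose basis meets
$I\cap J$ is alive at time $0$.

We count the founders by P3. Add to $\RR$ a rectangle $R=(\xi,-t,s,u)$
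that is alive at time $0$ and whose basis $J$ meets $I$; that is,
$0\le t\le s$ and $-u\le\xi\le v$. This does not change which of the
older rectangles are infected, so by \eqref{eq:rule} the rectangle $R$ is
infected with probability $q(u)$. With probability $q(|I\cap J|)$ it has
an infected direct ancestor whose basis meets $I\cap J$. This event, and
the choice of the oldest such ancestor, are determined by $\F_{-t}$. By
P2, that ancestor is still alive at time $0$ with conditional probability
$e^{-t}$, and in that case $R$ is infected but is not a founder. Thus
\begin{equation}\label{eq:founder}
  \Prob(R\text{ is a founder in }\RR\cup\{R\})
  \;\le\; q(u)-e^{-t}q(|I\cap J|).
\end{equation}
Integrate this bound against $\nu$. The integral over $s\ge t$ produces a
factor $e^{-t}$, and $\int_0^\infty e^{-t}dt=1$,
$\int_0^\infty e^{-2t}dt=\frac12$. The second inequality follows.
\hfill$\square$

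\paragraph{Sub-criticality:}
We use the two extreme cases of \eqref{eq:count}, together with
$q(u)\le p+cu$. For $v=0$ we get
\begin{equation}\label{eq:p}
  p\;\le\;\lambda\int u\Bigl(q(u)-\frac p2\Bigr)\pi(du)
   \;\le\;\frac\lambda2\,(\rho_1p+2\rho_2c).
\end{equation}
For general $v$, the integrand in \eqref{eq:count} equals $q(u)/2$ when
$J\subset I$. The other values of $\xi$ form a set of length at most
$2u$, so the inner integral is at most $v\,q(u)/2+2u$. Dividing by $v$
and letting $v\to\infty$, we get
\begin{equation}\label{eq:c}
  c\;\le\;\frac\lambda2\int q(u)\,\pi(du)
   \;\le\;\frac\lambda2\,(p+\rho_1c).
\end{equation}
Put $\sigma=\sqrt{2\rho_2}$ and add $\sigma$ times \eqref{eq:c} to
\eqref{eq:p}:
\begin{equation}\label{eq:sum}
  p+\sigma c\;\le\;\frac\lambda2\,(\rho_1+\sigma)(p+\sigma c)
  \;=\;\frac{\lambda}{\lnew}\,(p+\sigma c).
\end{equation}
If $\lambda<\lnew$, this forces $p=c=0$, and so $q\equiv0$. Almost surely
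$W_t$ is then empty for all rational $t$. Every rectangle is alive at
some rational time, so none is infected. We have proved the following.

\begin{thm}\label{thm:main}
Let $\pi$ be any distribution on $[0,\infty)$ with $0<\rho_2<\infty$.
Backward oriented percolation in $\RR$ has probability zero whenever
$\lambda<\lnew=2/(\rho_1+\sqrt{2\rho_2})$. By \eqref{eq:new}, this
includes every $\lambda\le\lambda_c^{**}$.
\end{thm}

\noindent\emph{Remark:} For $\pi=U(0,1)$ we have
$\lambda_c^{**}\approx1.247$ and $\lnew\approx1.519$. For calls of fixed
length $d$ the two values are about $0.667/d$ and $0.828/d$.

\section{Bounding the expected number of rectangles in the clan}
\label{sec:size}

A comparison with a branching process also shows that the clan has finite
mean size. This information can be recovered from the argument above by
adding a small amount of spontaneous infection. The device is the ghost
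field of Aizenman and Barsky (1987), which Aizenman and Jung (2007) use
for the contact process. Let $N(v)$ be the number of rectangles in
$\bigcup_{x\in[0,v]}\A^{(x,0)}$, the clan of the window $[0,v]$.

\begin{propos}
If $0<\rho_2<\infty$ and $\lambda<\lnew$, then for every $v\ge0$
\[
  \E N(v)\;\le\;\frac{2\lambda}{\lnew-\lambda}\,
  \max\Bigl\{1,\frac{v}{\sqrt{2\rho_2}}\Bigr\}.
\]
\end{propos}

\noindent\emph{Proof:}
Mark each rectangle at its birth, independently, with probability
$\varepsilon\in(0,1)$. Properties P1--P3 hold for the marked process.
Now call $R$ infected if it is marked or has a marked ancestor in some
generation, and define $W_t$, $q$, $p$ and $c$ accordingly. Then
\[
  q(v)=\E\bigl[1-(1-\varepsilon)^{N(v)}\bigr].
\]
A rectangle is infected exactly when it is marked or has an infected
direct ancestor. The only change in the proof of Proposition
\ref{prop:count} is therefore that the added rectangle is infected with
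probability at most $q(u)+\varepsilon$. This adds $\varepsilon$ to the
right side of \eqref{eq:founder}, and so $\lambda\varepsilon(\rho_1+v)$
to the right side of \eqref{eq:count}. The bounds \eqref{eq:p} and
\eqref{eq:c} gain the terms $\lambda\varepsilon\rho_1$ and
$\lambda\varepsilon$, and \eqref{eq:sum} becomes
\[
  p+\sigma c\;\le\;\frac{\lambda}{\lnew}\,(p+\sigma c+2\varepsilon).
\]
Consequently
\[
  q(v)\;\le\;p+cv\;\le\;
  \frac{2\lambda\varepsilon}{\lnew-\lambda}\,\max\{1,v/\sigma\}.
\]
Divide by $\varepsilon$, let $\varepsilon\downarrow0$ and apply Fatou's
lemma. \hfill$\square$

\section{Conclusion}

The three bounds $\lambda_c^{*}$, $\lambda_c^{**}$ and $\lnew$ can all be
read from \eqref{eq:count}. If its negative term is discarded, we obtain
$p\le\lambda(\rho_1p+\rho_2c)$ and $c\le\lambda(p+\rho_1c)$, which lead
to $\lambda_c^{*}$. If that term is kept only in the inequality for $c$,
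the system has matrix
\[
  \lambda\begin{bmatrix}\rho_1&\rho_2\\ 1/2&\rho_1/2\end{bmatrix},
\]
whose largest eigenvalue is $\lambda/\lambda_c^{**}$. Keeping it in both
inequalities gives $\lnew$.

We do not expect $\lnew$ to be sharp. The simulations of Garcia and
Mari\'c (2005) place the percolation threshold near $2.61$ for
$\pi=U(0,1)$ and near $1.41/d$ for calls of fixed length $d$.

\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}
  \setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}

\item Aizenman, M. and Barsky, D.~J. (1987). Sharpness of the phase
  transition in percolation models. \emph{Comm. Math. Phys.}
  \textbf{108}, 489--526.

\item Aizenman, M. and Jung, P. (2007). On the critical behavior at the
  lower phase transition of the contact process. \emph{ALEA}
  \textbf{3}, 301--320.

\item Fern\'andez, R., Ferrari, P.~A. and Garcia, N.~L. (2001). Loss
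  network representation of Peierls contours. \emph{Ann. Probab.}
  \textbf{29}, 902--937.

\item Ferrari, P.~A., Fern\'andez, R. and Garcia, N.~L. (2002). Perfect
  simulation for interacting point processes, loss networks and Ising
  models. \emph{Stochastic Process. Appl.} \textbf{102}, 63--88.

\item Ferrari, P.~A. and Garcia, N.~L. (1998). One-dimensional loss
  networks and conditioned $M/G/\infty$ queues. \emph{J. Appl. Probab.}
  \textbf{35}, 963--975.

\item Garcia, N.~L. and Mari\'c, N. (2003). Ergodicity conditions for a
  continuous one-dimensional loss network. \emph{Bull. Braz. Math. Soc.}
  \textbf{34}, 349--360.

\item Garcia, N.~L. and Mari\'c, N. (2005). Improved bounds for perfect
  simulation of a continuous one-dimensional loss network.
  arXiv:math/0504254.

\item Garcia, N.~L. and Mari\'c, N. (2006). Existence and perfect
  simulation of one-dimensional loss networks. \emph{Stochastic Process.
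  Appl.} \textbf{116}, 1920--1931.

\item Harris, T.~E. (1974). Contact interactions on a lattice.
  \emph{Ann. Probab.} \textbf{2}, 969--988.

\item Huber, M.~L., McCall, E., Rozenfeld, D. and Xu, J. (2010). Bounds
  on the artificial phase transition for perfect simulation of repulsive
  point processes. arXiv:1010.3055.

\item Kelly, F.~P. (1991). Loss networks. \emph{Ann. Appl. Probab.}
  \textbf{1}, 319--378.

\item Last, G. and Penrose, M. (2017). \emph{Lectures on the Poisson
  Process}. Cambridge University Press.

\item Liggett, T.~M. (1985). \emph{Interacting Particle Systems}.
  Springer.

\end{list}

\end{document}
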